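# Switching Control of Uniformly Bounded Time-Varying Networks: Exact Link Relaxation with a Size-Independent Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give stability conditions for linear time-varying networked control systems whose observer-controller network has bounded, piecewise constant gains and at most $q$ active links at any time. The plant matrices are assumed bounded, and the input and output matrices Lipschitz. If a design with link variables relaxed to $[0,1]$ has a Lyapunov certificate of decay rate $\beta$, then for every small dwell time $\tau$ some switching design with the same link budget and gain bounds has rate $\beta-O(\tau)$. The loss and the transient bound are independent of the number of subsystems, provided that the norms, the local dimensions, the conditioning of the certificate and the relaxed load of each subsystem stay bounded. The order $\tau$ is optimal for time-varying plants, and the relaxed conditions are also necessary. Block-diagonal certificates give convex sufficient conditions that, for bounded plants, strictly extend those of Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi. The size-independent transient is an existence result; a greedy algorithm attains the same order of loss with a size-dependent transient.

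## I. Introduction

In a networked control system, physically coupled plants are regulated by local controllers that exchange data over a control network. Communication is costly, so one would like few links to be active at once. Large gains and rapid reconfiguration are also costly. A sparse design is therefore most useful when its gains are bounded and its switching frequency does not grow with the network.

Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi [1], extending [2], studied this problem for linear time-varying plants. Their main result [1, Theorem 3] gives convex sufficient conditions for asymptotic stability with bounded, piecewise constant gains. It requires block-diagonal Lyapunov matrices that never increase, and it requires each link set to stabilize the frozen plant by itself. Minimizing the number of links is then a mixed-binary program, which they treat heuristically. They leave open how to reduce the resulting conservatism.

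Related work falls into two groups. The first fixes the topology and seeks convex design conditions [3], [4]. The second lets the topology switch. A stable average of sparse feedback laws can be realized by switching [5], and stabilizability is characterized by a graph condition when all permitted entries of the system matrix are free [6]. It is thus expected that sufficiently fast switching can imitate fractional links. The difficulty is to keep the required speed and the transient independent of the network size. The error bounds for sum-up rounding grow with the number of modes [7]. Random product formulas avoid this dependence [8], but their operator-norm bounds involve the dimension [9]. The solution of the Kadison–Singer problem [10] and its refinements [11]–[13] are dimension-free, and [10] has been applied to actuator scheduling [14]. These results concern sums such as Gramians, whereas a closed-loop transition matrix depends nonlinearly on the links.

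In this paper we prove a dimension-free rounding theorem for the closed loop. Under the boundedness assumptions of Section II, a relaxed design of rate $\beta$ can be realized at rate $\beta-\gamma$ with a dwell time proportional to $\gamma$, using no extra link and no larger gain (Theorem 2). Neither the dwell time nor the transient bound depends on the number of subsystems. Theorem 3 is the convex version. It improves [1, Theorem 3] by removing the binary variables and the monotonicity requirement. In the example of Section V, the conditions of [1] need $N(N-1)/2$ simultaneous links for $N$ subsystems, while ours need one.

The proof adapts the barrier method of [10], with second-order operators as in [11]. It also uses two theorems of Borcea and Brändén [15], Chromy's sampling scheme [16], and the Rademacher–Menshov dyadic splitting.

## II. Notation and Problem Definition

*1) Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. A *link* is a pair $(i,j)$ of distinct indices in $\{1,\dots,N\}$, with receiver $i$ and sender $j$. For integers $q\ge0$ and $d\ge1$, let $\mathcal P(q,d)$ be the set of link weights $\alpha_{ij}\in[0,1]$ with total at most $q$ and with all row and column sums at most $d$. By the Schur test, a matrix with zero diagonal blocks and with $\|X_{ij}\|\le\alpha_{ij}$ has norm at most $d$.

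A matrix function is *regular* if it is right-continuous, has locally finitely many jumps, and is locally absolutely continuous between them. Differential inequalities hold almost everywhere.

*2) Problem Definition.* The plant and controller are those of [1]:

$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\ne i}H_{ij}x_j,\qquad y_i=C_ix_i, \tag{1}$$

$$\begin{aligned}\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+\sum_{j\ne i}H_{ij}\hat x_j+M_i(C_i\hat x_i-y_i)+\sum_{j\ne i}O_{ij}(C_j\hat x_j-y_j),\\ u_i&=K_i\hat x_i+\sum_{j\ne i}L_{ij}\hat x_j.\end{aligned} \tag{2}$$

All matrices may depend on time. After stacking, $x\in\mathbb R^n$, the matrices $A,B,C,K,M$ are block diagonal, and $H,L,O$ have zero diagonal blocks. With $e=\hat x-x$,

$$\dot x=A_cx+B(K+L)e,\qquad \dot e=A_oe, \tag{3}$$

where $A_c=A+H+B(K+L)$ and $A_o=A+H+(M+O)C$. The loop *decays at rate* $\beta$ if its transition matrix is bounded by a constant times $\mathrm e^{-\beta(t-s)}$ for all $t\ge s\ge0$.

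The gain constraints are

$$\|K_i\|\le\kappa_i,\quad \|M_i\|\le\mu_i,\quad \|L_{ij}\|\le\alpha_{ij}\iota_{ij},\quad \|O_{ij}\|\le\alpha_{ij}\omega_{ij}. \tag{4}$$

A *relaxed $(q,d)$-design* consists of measurable gains and measurable $\alpha(t)\in\mathcal P(q,d)$ satisfying (4). A *switching design with $q$ links and dwell time $\tau$* satisfies (4) with a binary $\alpha(t)$ having at most $q$ ones. Its gains and links are constant on consecutive intervals of length at least $\tau$.

As in [1], the terms $H_{ij}\hat x_j$ in (2) are not counted as links. Corollary 2 counts them as well.

**Assumption 1.** For some $\Lambda\ge1$, the matrices $A,H$ are measurable and $B,C$ are $\Lambda$-Lipschitz. The norms of these four matrices, the bounds $\kappa_i,\mu_i,\iota_{ij},\omega_{ij}$, and the dimensions of $x_i,u_i,y_i$ are at most $\Lambda$.

Unlike [1], we assume that the matrices are bounded, but we do not need derivatives of $A$ and $H$. Unless stated otherwise, $c\ge3$ denotes a constant that depends only on $\Lambda$ and $d$ and may change between occurrences.

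## III. Switching Stabilization

### 1) Rounding inside a feedback loop

We begin with a finite-dimensional problem. The matrix names in this subsection are unrelated to (1) and (2).

Let $R$ be a real matrix from an input space $\mathcal X$ to an output space $\mathcal Y$. Every coordinate carries an integer *time*. We assume that $R$ is strictly causal: an entry vanishes unless the time of its row exceeds that of its column. For $\Delta:\mathcal Y\to\mathcal X$ put

$$[\Delta]=\begin{pmatrix}0&\Delta\\ \Delta^T&0\end{pmatrix},\qquad f(S)=\det(I-[R^T]S),$$

where $S$ is a symmetric matrix on $\mathcal X\oplus\mathcal Y$. We use three terms.

- A symmetric matrix is *local* if it is supported on the coordinates of one time.
- A *feedback* is a matrix $[\Delta]$ in which $\Delta$ connects only equal times.
- A *pair* $(U,V)$ consists of positive semidefinite matrices supported, respectively, on the inputs and on the outputs of one common time.

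Let $\partial_X$ be the derivative in direction $X$. Let $\mathcal F$ be the set of polynomials obtained from $f$ by finitely many operators $1-\lambda\partial_U\partial_V$, where $\lambda\ge0$ and $(U,V)$ is a pair.

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two published facts.

- The operator $1-\lambda\partial_1\partial_2$, $\lambda\ge0$, maps stable polynomials to stable polynomials or zero. This is [15, Theorem 1.2] for the stable symbol $1-\lambda w_1w_2$.
- A real stable polynomial in two variables equals $\pm\det(E_0+s_1E_1+s_2E_2)$ with $E_0$ symmetric and $E_1,E_2\succeq0$ [15, Theorem 1.13].

**Lemma 1.** *Let $p\in\mathcal F$. Then $p(S)\ne0$ whenever $\operatorname{Im}S\succ0$. Moreover, $p(D+X)=1$ for every feedback $D$ and local $X$.*

*Proof.* If $v=[R^T]Sv$, then $(Sv)^*v=(Sv)^*[R^T]Sv$ is real, which forces $v=0$ when $\operatorname{Im}S\succ0$. So $f$ has the first property.

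Suppose that $p$ has it, and take $\delta>0$ with $\operatorname{Im}S\succ\delta(U+V)$. Then $p(S-\mathrm i\delta(U+V)+s_1U+s_2V)$ is stable. Its image under $1-\lambda\partial_1\partial_2$ has the same top-degree part, so it is nonzero and stable. Evaluating at $s_1=s_2=\mathrm i\delta$ completes the induction.

For the second property, let $X$ have time $k$. Let $\Theta$ be diagonal, with entry $s^{l-k}$ on outputs of time $l$ and $s^{k-l}$ on inputs of time $l$. The substitution $S\mapsto\Theta S\Theta$ fixes $D+X$ and commutes with every $\partial_U\partial_V$. In $f$ it replaces $[R^T]$ by $\Theta[R^T]\Theta$, which tends to zero as $s\to0$ by strict causality. Thus $f(\Theta S\Theta)\to1$ coefficientwise, and $p(D+X)=1$. ∎

By Hurwitz's theorem, if $S$ is real, $p(S)\ne0$ and $X_1,X_2\succeq0$, then $p(S+s_1X_1+s_2X_2)$ is real stable. Hence

$$p(S+s_1X_1+s_2X_2)=\pm\det(E_0+s_1E_1+s_2E_2),\qquad E_1,E_2\succeq0. \tag{5}$$

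For a feedback $D$ and $Y\succeq0$, call $p$ *safe at* $(D,Y)$ if $p(D+tY)>0$ for $0\le t\le1$. At such a point we write $S=D+Y$ and

$$\phi(X)=-\frac{\partial_Xp(S)}{p(S)},\qquad Q(X,X')=\frac{\partial_X\partial_{X'}p(S)}{p(S)}.$$

**Lemma 2.** *Let $p\in\mathcal F$ be safe at $(D,Y)$.*

*(a) If $X_1,X_2\succeq0$ are local with the same time, there are $\Gamma_1,\Gamma_2\succeq0$ with*

$$p(S+s_1X_1+s_2X_2)=p(S)\det(I-s_1\Gamma_1-s_2\Gamma_2).$$

*Consequently $\phi(X_i)\ge0$ and*

$$0\le Q(X_1,X_2)\le\phi(X_1)\phi(X_2),\qquad Q(X_1,X_1)Q(X_2,X_2)\le Q(X_1,X_2)^2. \tag{6}$$

*(b) If $0\preceq Y'\preceq Y$, then $p$ is safe at $(D,Y')$, and $\phi(X)$ is no larger there for any $X\succeq0$.*

*(c) For $X\succeq0$, regard $\psi=\phi(X)$ as a function of $S$. For local $W\succeq0$,*

$$\partial_W\psi\ge0,\qquad 0\le\partial_W^2\psi\le2\phi(W)\,\partial_W\psi.$$

*Proof.* By monotonicity of eigenvalues, a symmetric matrix lying between two nonsingular matrices of equal inertia is nonsingular.

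For (a), put $X=X_1+X_2$ and apply (5) at $D$ with directions $Y,X$. By Lemma 1 and safety, all matrices $E_0+sE_2$ and the matrix $E_0+E_1$ are nonsingular with the inertia of $E_0$. For $s\le0$,

$$E_0+sE_2\preceq E_0+E_1+sE_2\preceq E_0+E_1,$$

so $p(S+sX)\ne0$.

Now apply (5) at $S$ with directions $X_1,X_2$. Put $E=E_1+E_2$, write $E_i=E^{1/2}E_i'E^{1/2}$ with $E_i'\succeq0$, and let $\Gamma=-E^{1/2}E_0^{-1}E^{1/2}$. The polynomial $\det(I-s\Gamma)=p(S+sX)/p(S)$ has no negative zero, so $\Gamma\succeq0$. Take $\Gamma_i=\Gamma^{1/2}E_i'\Gamma^{1/2}$. Then

$$\phi(X_i)=\operatorname{tr}\Gamma_i,\qquad Q(X_i,X_j)=\operatorname{tr}\Gamma_i\operatorname{tr}\Gamma_j-\operatorname{tr}(\Gamma_i\Gamma_j).$$

This gives (6). Its last inequality is the reverse Cauchy–Schwarz inequality for a form with at most one positive eigenvalue.

For safety in (b), apply (5) at $D$ with directions $Y',Y-Y'$, and use $E_0\preceq E_0+tE_1\preceq E_0+E_1+E_2$.

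Finally, let $W,X\succeq0$ and $\operatorname{Im}s>0$. The zeros $t_i$ of $t\mapsto p(S+sW+tX)$ are nonzero and lie in the closed lower half-plane. Hence $\psi(S+sW)=\sum_i1/t_i$ has nonnegative imaginary part. A real rational function with this property has the form

$$\psi(S+sW)=a_0+a_1s+\sum_i\frac{b_i}{s_i-s},\qquad a_1,b_i\ge0,$$

where the $s_i$ are real zeros of $p(S+sW)$. Thus $\partial_W\psi\ge0$ at every safe point, which finishes (b). For local $W$, part (a) gives $0<1/s_i\le\phi(W)$, and (c) follows by differentiation. ∎

A pair $(U,V)$ *dominates* $\Delta$ if $(x^T\Delta y)^2\le(x^TUx)(y^TVy)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. By Cauchy–Schwarz, a sum of pairs of one time dominates every signed sum of matrices that they respectively dominate.

**Lemma 3.** *Let $p\in\mathcal F$, let $(U,V)$ be a pair, and let $p'=(1-\lambda\partial_U\partial_V)p$ with $\lambda\ge0$.*

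*(a) Suppose that $p$ is safe at $(0,Y)$, that $\phi(U),\phi(V)\le\bar\phi$ with $\lambda\bar\phi^2\le1/2$, and that $Y'=Y-4\lambda\bar\phi(U+V)\succeq0$. Then $p'$ is safe at $(0,Y')$. For $X\succeq0$, its value of $\phi(X)$ there is at most that of $p$ at $(0,Y)$.*

*(b) If $p'$ is safe at $(D,Y)$, then so is $p$, and $\lambda Q(U,V)<1$ for $p$.*

*(c) If $p$ is safe at $(D,Y)$, the pair dominates $\Delta$, and $\phi([\Delta])+2Q(U,V)<1$, then $p$ is safe at $(D+[\Delta],Y)$.*

*Proof.* (a) By Lemma 2, $p'=p\,(1-\lambda Q(U,V))\ge p/2>0$ on the segment from $0$ to $Y'$. Put $W=U+V$ and $\psi=\phi(X)$. At $Y'$, Lemma 2(c) gives

$$-\partial_U\partial_V\psi\le\tfrac12(\partial_U^2\psi+\partial_V^2\psi)\le\bar\phi\,\partial_W\psi.$$

Differentiating $Q(U,V)=\phi(U)\phi(V)+\partial_U\partial_V\log p$, we obtain

$$\partial_XQ(U,V)=\phi(V)\partial_U\psi+\phi(U)\partial_V\psi-\partial_U\partial_V\psi\le2\bar\phi\,\partial_W\psi.$$

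Therefore, at $Y'$,

$$-\partial_X\log p'=\psi+\frac{\lambda\,\partial_XQ(U,V)}{1-\lambda Q(U,V)}\le\psi+4\lambda\bar\phi\,\partial_W\psi.$$

The right side is at most $\psi(Y)$, because $\psi$ is convex on the segment from $Y'$ to $Y$.

(b) Suppose that $p(D+tY)$ has a first zero $t_*\in(0,1]$. By (6), $p'\le p$ for $t<t_*$. Thus $p'\le0$ at $t_*$, a contradiction. The last claim restates $p'(S)>0$.

(c) By (6), the infimum of $Q(W,W)$ over $W=sU+V/s$, $s>0$, is at most $4Q(U,V)$. The matrices $X_\pm=(W\pm[\Delta])/2$ are local and positive semidefinite, and $Q(X_+,X_-)\le Q(W,W)/2$. So for a suitable $s$,

$$\phi([\Delta])+Q(X_+,X_-)<1. \tag{7}$$

Take $\Gamma_\pm$ from Lemma 2(a), in an orthonormal basis where $\Gamma_+-\Gamma_-$ is diagonal with entries $\chi_1\ge\chi_2\ge\cdots$. Then $\phi([\Delta])=\sum_j\chi_j$ and $Q(X_+,X_-)=\sum_{i<j}Q_{ij}$, where

$$Q_{ij}=\operatorname{tr}\Gamma_+^{ij}\operatorname{tr}\Gamma_-^{ij}-\operatorname{tr}(\Gamma_+^{ij}\Gamma_-^{ij})=\det\Gamma_+^{ij}+\det\Gamma_-^{ij}-\chi_i\chi_j.$$

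The superscript denotes a $2\times2$ principal submatrix. It follows that $Q_{ij}\ge\max\{0,-\chi_i\chi_j\}$. If $\chi_1\ge1$, then $Q_{1j}\ge-\chi_j$ for all $j>1$, contradicting (7). Hence $p(S+t[\Delta])>0$ for $0\le t\le1$.

By Lemma 1 and (5), the polynomial $z^{\deg p}\,p(D+t[\Delta]+Y/z)$ is monic and real-rooted. Its roots vary continuously with $t$, are below $1$ at $t=0$, and never equal $1$. They are therefore below $1$ at $t=1$, which is the claim. ∎

Next we group the links. Regard them as edges of a bipartite graph whose vertices are the $N$ receivers and the $N$ senders.

**Lemma 4.** *For $\alpha\in\mathcal P(q,d)$, the links $\ell$ of positive weight can be partitioned into cells $a$ of weight $w_a=\sum_{\ell\in a}\alpha_\ell\le1$ with the following properties.*

*(a) Each cell has one or two vertices, called its centers, that together meet all its links. Each vertex is a center of at most $2d+1$ cells.*

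*(b) With $\pi_\ell=\alpha_\ell/w_a$ for $\ell\in a$, the sum of $\pi_\ell$ over the links at any vertex is at most $2d+5$.*

*Proof.* Call the unassigned links at a vertex its star. While some star has weight above $1/2$, form a cell of weight in $[1/2,1]$ from it. This phase contributes at most $2d$ to each bound.

The second phase proceeds in rounds. In round $t$, make a heaviest star a new cell, and let $\theta_t\le1/2$ be its weight. Every link assigned during this round adds $\alpha_\ell/\theta_t$ to the *charge* of both its ends. While some vertex with a nonempty star has charge at least $4$, merge that star into a second-phase cell that has only one center.

Such a cell exists. Just before the $m$th merger, $m$ distinct vertices have charge at least $4$, and each of the $t+m-1$ assigned stars has added at most $2$ to the total charge. Thus $m<t$.

A vertex gains at most $1$ per round, and it starts a round with a nonempty star only if its charge is below $4$. So no charge exceeds $5$. Since $\theta_t$ is nonincreasing, a link assigned in round $t$ ends in a cell of weight in $[\theta_t,1]$, which gives (b). Each vertex becomes a center at most once in this phase, which gives (a). ∎

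Now suppose that for $0\le k<T$ the inputs of time $k$ are split into $N$ blocks of dimension at most $\nu$, and likewise the outputs. For $\ell=(i,j)$, let $G_{k\ell}$ map output block $j$ of time $k$ to input block $i$ of time $k$, vanish elsewhere, and have norm at most $g$.

**Proposition 1.** *Let $\|R\|\le1/2$. For $0\le k<T$, suppose that the rows of $R$ of time $k$ form a matrix of norm at most $\sqrt\epsilon$, and likewise the columns. Assume $\epsilon\nu\le1$ and $3000\,\epsilon\nu dg^2\le1$. Then for any $\alpha_k\in\mathcal P(q,d)$ there are binary $\sigma_k$, each with at most $q$ ones, such that*

$$\Delta=\sum_{k,\ell}(\sigma_{k\ell}-\alpha_{k\ell})G_{k\ell}\quad\text{satisfies}\quad\|(I-R\Delta)^{-1}R\|\le2.$$

*Proof. Step 1: a random rounding.* Fix $k$, drop it from the notation, and number the cells of Lemma 4. We select cells by Chromy's scheme [16]. Let $j_a$ and $\vartheta_a$ be the integer and fractional parts of $w_1+\dots+w_a$. Start with the bit $b_0=0$. At step $a$, an independent coin resets the bit with probability $\rho_a$; otherwise $b_a=b_{a-1}$.

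- If $j_a=j_{a-1}$, the reset value is $1$ and $\rho_a=w_a/(1-\vartheta_{a-1})$.
- If $j_a=j_{a-1}+1$, the reset value is $0$ and $\rho_a=(1-w_a)/\vartheta_{a-1}$, with $0/0=0$.

By induction $\mathbb Eb_a=\vartheta_a$. Hence $s_a=j_a-j_{a-1}+b_a-b_{a-1}$ is binary with mean $w_a$, and $\sum s_a\le\lceil\sum w_a\rceil\le q$ almost surely. Each cell with $s_a=1$ then activates one of its links, chosen independently with law $\pi$.

Reveal the coins in order, then the choices within cells, and do this for each $k$. The conditional expectations of $\Delta$ form a martingale from $0$ to $\Delta$.

*Step 2: bounds on the increments.* To each step $r$ we attach a number $\lambda_r$ and a pair $(U^r,V^r)$ that do not depend on the history. Given any history, the increment will be dominated by a random pair $(U,V)$ such that, at every safe point of every $p\in\mathcal F$,

$$2\,\mathbb E\,Q(U,V)\le\lambda_rQ(U^r,V^r). \tag{8}$$

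Let $U_\ell,V_\ell$ be the projections onto the input and output blocks of $\ell$. Let $\bar G_a,\bar U_a,\bar V_a$ be the $\pi$-averages of $G_\ell,U_\ell,V_\ell$ over cell $a$.

Coin $a$ changes the conditional mean of $b_a$ by some $\zeta$ with $\mathbb E\zeta^2\le\rho_a$. For $a'>a$, it changes that of $b_{a'}$ by $\zeta\prod_{a<i\le a'}(1-\rho_i)$. Its increment is therefore

$$\zeta\Big(\bar G_a-\sum_{a'>a}\delta_{aa'}\bar G_{a'}\Big),\qquad \delta_{aa'}=\rho_{a'}\prod_{a<i<a'}(1-\rho_i).$$

Telescoping gives $\sum_{a'}\delta_{aa'}\le1$ and $\sum_a\rho_a\delta_{aa'}\le1$. Put $U^r=\bar U_a+\sum_{a'}\delta_{aa'}\bar U_{a'}$ and define $V^r$ in the same way. The pair $(g^2\zeta^2U^r,V^r)$ dominates the increment, so (8) holds with $\lambda_r=2g^2\rho_a$.

The choice within cell $a$ has increment $s_a(G_\ell-\bar G_a)$, dominated by $(g^2(U_\ell+\bar U_a),V_\ell+\bar V_a)$. Let $U_a^\circ$ and $V_a^\circ$ project onto the blocks of the receiving and sending centers of the cell. Every $\ell\in a$ meets a center, so (6) gives

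$$Q(U_\ell,V_\ell)\le Q(U_a^\circ,V_\ell)+Q(U_\ell,V_a^\circ).$$

By bilinearity, (8) holds with $\lambda_r=2g^2$, $U^r=U_a^\circ+2\bar U_a$ and $V^r=V_a^\circ+2\bar V_a$.

All $U^r,V^r$ have trace at most $4\nu$. Lemma 4 gives

$$\sum_r\lambda_r(U^r+V^r)\preceq2g^2\big(4(2d+5)+2d+1\big)I\preceq62g^2d\,I. \tag{9}$$

*Step 3: choosing an outcome.* The polynomial $f$ is safe at $(0,I)$. There,

$$\phi(U^r)=\operatorname{tr}\big(R^TR(I-R^TR)^{-1}U^r\big)\le\tfrac43\epsilon\cdot4\nu\le\bar\phi:=6\epsilon\nu,$$

and likewise $\phi(V^r)\le\bar\phi$. The hypotheses give $\lambda_r\bar\phi^2\le1/2$ and $4\bar\phi\cdot62g^2d\le1/2$. Put

$$p_r=\prod_{i>r}(1-\lambda_i\partial_{U^i}\partial_{V^i})f.$$

Repeated use of Lemma 3(a), together with (9) and Lemma 2(b), shows that $p_0$ is safe at $(0,I/2)$.

Suppose that the first $r-1$ outcomes are fixed, with martingale value $\Delta_{r-1}$, and that $p_{r-1}$ is safe at $([\Delta_{r-1}],I/2)$. By Lemma 3(b), $p_r$ is safe there and $\lambda_rQ(U^r,V^r)<1$. The next increment $\Delta'$ has mean zero, so (8) gives

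$$\mathbb E\big(\phi([\Delta'])+2Q(U,V)\big)<1.$$

By Lemma 3(c), some outcome of positive probability makes $p_r$ safe at $([\Delta_r],I/2)$.

In the end $f$ is safe at $([\Delta],I/2)$. Put $R_\Delta=(I-R\Delta)^{-1}R$. Since $f([\Delta])=1$ and $(I-[R^T][\Delta])^{-1}[R^T]=[R_\Delta^T]$,

$$f([\Delta]+tI)=\det(I-t^2R_\Delta R_\Delta^T).$$

This is positive for $0\le t\le1/2$, so $\|R_\Delta\|<2$. ∎

### 2) Stability conditions

We first treat a general system

$$\dot z=\big(\mathcal A(t)+\mathcal B(t)\mathcal G(t)\mathcal C(t)\big)z, \tag{10}$$

where $\mathcal G$ has $N\times N$ blocks, each with at most $\Lambda$ rows and columns. Assume that:

- all data are measurable, $\mathcal A,\mathcal B,\mathcal C$ have norm at most $\Lambda$, and $\mathcal B,\mathcal C$ are $\Lambda$-Lipschitz;
- $\|\mathcal G_{ii}\|\le\Lambda$, and $\|\mathcal G_{ij}\|\le\Lambda\alpha_{ij}$ for $i\ne j$, with $\alpha(t)\in\mathcal P(q,d)$.

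Put $t_k=k\tau$, and let a bar with index $k$ denote the average over $[t_k,t_{k+1})$. A binary schedule $\sigma$ defines on this interval the constant gain

$$\mathcal G^\sigma_{k,ii}=\bar{\mathcal G}_{k,ii},\qquad \mathcal G^\sigma_{k,ij}=\sigma_{k,ij}\,\bar{\mathcal G}_{k,ij}/\bar\alpha_{k,ij}\quad(i\ne j), \tag{11}$$

with $0/0=0$. Let $\Phi$ and $\Phi^\sigma$ be the transition matrices for $\mathcal G$ and $\mathcal G^\sigma$.

**Theorem 1.** *Under these assumptions, suppose that $\|\Phi(t,s)\|\le\Lambda\mathrm e^{-\beta(t-s)}$ for $t\ge s\ge0$, where $\beta\ge0$. For every $0<\tau\le1/c$ there is a schedule with at most $q$ links in each interval such that*

$$\|\Phi^\sigma(t,s)\|\le c\log^2(1/\tau)\,\mathrm e^{-(\beta-c\tau)(t-s)},\qquad t\ge s\ge0.$$

*Proof.* The Schur test gives $\|\mathcal G\|\le c$, and hence $\beta\le c$. Adding $\beta I$ to $\mathcal A$, we may assume $\beta=0$.

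We will choose $\theta\in(0,1)$ and then $\delta\in(0,1)$ small, in terms of $\Lambda$ and $d$. In Steps 1–3, $c$ does not depend on them. Let $T$ be the power of two in $(\delta/(2\tau^2),\delta/\tau^2]$, and put $J=1+\log_2T$. We take $\tau$ so small that $\theta^2T\ge1$, which implies $\tau\le\theta$.

The schedule is built separately on consecutive windows of $T$ intervals. We describe the first. Write $\Phi_{kl}=\Phi(t_k,t_l)$ and $\Delta_k=\mathcal G_k^\sigma-\bar{\mathcal G}_k$, and let $\mathcal B_k,\mathcal C_k,z_k$ be values at $t_k$.

*Step 1: an auxiliary system.* Let $[a,b)$ range over the dyadic integer subintervals of $[0,T)$. Each $k$ lies in $J$ of them. Consider

$$\begin{aligned}v_{k+1}&=\Phi_{k+1,k}v_k+\mathcal B_kw_k+r_k,\\ y_k&=\mathcal C_k\Big(v_k+\sum_{[a,b)\ni k}\Phi_{ka}o_{ab}\Big)+\xi_k,\\ h_{ab}&=\sum_{a\le k<b}\Phi_{b,k+1}\mathcal B_kw_k.\end{aligned}$$

Its inputs and outputs are those appearing in the following two norms, with sums over $0\le k<T$:

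$$\begin{aligned}\mathrm{In}^2&=\|v_0\|^2+\sum_k\big(T\|w_k\|^2+T\|r_k\|^2+\|\xi_k\|^2\big)+J\sum\|o_{ab}\|^2,\\ \mathrm{Out}^2&=\|v_T\|^2+\sum_k\Big(\frac{\|y_k\|^2+\|v_k\|^2}{T}+\frac{\|w_k\|^2}{\theta^2}\Big)+\frac1J\sum\|h_{ab}\|^2.\end{aligned}$$

Cauchy–Schwarz gives $\|v_k\|,\|y_k\|\le c\,\mathrm{In}$ and $\sum\|h_{ab}\|^2\le cJ\,\mathrm{In}^2$. Hence $\mathrm{Out}\le c_0\mathrm{In}$ for some $c_0=c_0(\Lambda,d)\ge1$. If a single $w_k$ is the only nonzero input, then

$$\mathrm{Out}\le c\|w_k\|/\theta=c\,\mathrm{In}/(\theta\sqrt T).$$

Let $R$ be the input-output matrix in the scaled coordinates where $\mathrm{In}$ and $\mathrm{Out}/(2c_0)$ are Euclidean norms. Give time $k$ to the input $w_k$ and the output $y_k$, time $-1$ to all other inputs, and time $T$ to all other outputs. Then $R$ is strictly causal and $\|R\|\le1/2$. The row and column bounds of Proposition 1 hold with $\epsilon=c/(\theta^2T)$.

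In these coordinates the feedback $w_k=\tau\Delta_ky_k$ has $g=2c_0T\tau\Lambda$, so $\epsilon g^2\le c\delta/\theta^2$. For small $\delta$, and then small $\tau$, Proposition 1 applies. It gives a schedule such that every solution with $w_k=\tau\Delta_ky_k$ satisfies

$$\mathrm{Out}^2\le16c_0^2\Big(\|v_0\|^2+J\sum\|o_{ab}\|^2+\sum_k\big(T\|r_k\|^2+\|\xi_k\|^2\big)\Big). \tag{12}$$

Exciting only one $\xi_k$ shows that $\tau\|\Delta_k\|\le4c_0\theta$.

*Step 2: one interval.* Let $z$ solve the switched system. With integrals over $[t_k,t_{k+1}]$, define

$$w_k=\Delta_k\int\mathcal Cz,\qquad \xi_k=\frac1\tau\int\mathcal Cz-\mathcal C_kz_k,\qquad r_k=z_{k+1}-\Phi_{k+1,k}z_k-\mathcal B_kw_k.$$

Let $\Omega=\tau\|z_k\|+\sup\|z(t)-z_k\|$ on this interval. Then

$$\|\mathcal Cz-\mathcal C_kz_k\|\le c\Omega,\qquad \tau\|\Delta_k\mathcal Cz\|\le\|w_k\|+c\theta\Omega.$$

Integrating the differential equation gives

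$$\Omega\le c(\|w_k\|+\tau\|z_k\|)+c(\tau+\theta)\Omega,$$

and the last term is absorbed for small $\theta$.

Put $\eta=(\bar{\mathcal G}_k-\mathcal G+\Delta_k)\mathcal Cz$. By variation of constants,

$$r_k=\int\big(\Phi(t_{k+1},t)\mathcal B(t)-\mathcal B_k\big)\eta\,dt+\mathcal B_k\int(\bar{\mathcal G}_k-\mathcal G)(\mathcal Cz-\mathcal C_kz_k)\,dt.$$

The matrix in the first integrand has norm at most $c\tau$, and $\int\|\eta\|\le\|w_k\|+c\Omega$. The second term has norm at most $c\tau\Omega$. Thus

$$\|\xi_k\|+\|r_k\|/\tau\le c\big(\|w_k\|+\tau\|z_k\|\big). \tag{13}$$

*Step 3: one window.* Start a solution at $t_l$, $0\le l<T$, with $\|z_l\|=1$. Set $z_k,w_k,\xi_k,r_k$ to zero for $k<l$.

- If $l=0$, take $v_0=z_0$ and $o=0$. Then $v_k=z_k$. Put $J_l=1$.
- If $l>0$, take $v_0=0$ and split $[l,T)$ into at most $J$ dyadic intervals. Set $o_{ab}=\Phi_{al}z_l$ on these and zero on the others. Then $v_k=z_k-\Phi_{kl}z_l$ for $k\ge l$. Put $J_l=J$.

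In both cases $y_k=\mathcal C_kz_k+\xi_k$, so $w_k=\tau\Delta_ky_k$. From (13), $\|z_k\|\le\|v_k\|+c$ and $T\tau^2\le\delta$, we get

$$\sum_k\big(T\|r_k\|^2+\|\xi_k\|^2\big)\le c(\theta^2+\delta)\,\mathrm{Out}^2+c.$$

For small $\theta$ and $\delta$, (12) now gives $\mathrm{Out}\le cJ_l$. In particular $\|z_T\|\le cJ_l$ and $\sum\|r_k\|\le cJ_l$.

Split $[0,k)$ into at most $J$ dyadic intervals. The contribution of the inputs $w$ to $v_k$ is the sum of $\Phi_{kb}h_{ab}$ over them, and its norm is at most $cJ\,\mathrm{Out}$. Hence $\|z_k\|\le cJJ_l$ throughout the window.

*Step 4: all times.* Between grid points of one window, $\|\Phi^\sigma\|\le cJ^2$. Across several windows, each of the two incomplete windows contributes a factor $cJ$, and each complete window contributes a factor $c$. There are at most $2\tau(t-s)/\delta$ complete windows. Parts of single intervals contribute bounded factors, since $\tau\|\Delta_k\|\le c$. Finally, $J\le c\log(1/\tau)$. ∎

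We now return to (3). A *certificate of rate* $\beta$ consists of regular symmetric matrices $P,\hat P$ that lie between $\Lambda^{-1}I$ and $\Lambda I$, jump only downward, and satisfy

$$\dot P+A_c^TP+PA_c+2\beta P\preceq0,\qquad \dot{\hat P}+A_o^T\hat P+\hat PA_o+2\beta\hat P\preceq0. \tag{14}$$

These are the usual differential Lyapunov inequalities. The matrices need not be block diagonal or monotone.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose that a relaxed $(q,d)$-design has a certificate of rate $\beta>0$. There is $c=c(\Lambda,d)$ such that, for $0<\gamma<\min\{1,\beta\}$ and $0<\tau\le\gamma/c$, some switching design with $q$ links and dwell time $\tau$ satisfies*

$$\|z(t)\|\le c\log^2(1/\tau)\,\mathrm e^{-(\beta-\gamma)(t-s)}\|z(s)\|,\qquad z=(x,e/\gamma), \tag{15}$$

*for all $t\ge s\ge0$.*

*(b) Conversely, a switching design with $q$ links that decays at rate $\beta_0>0$ is a relaxed $(q,\max\{q,1\})$-design. For each $\beta\in(0,\beta_0)$ it has a certificate of rate $\beta$, after $\Lambda$ is enlarged if necessary.*

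*Proof.* (a) In the variable $z$, system (3) is (10) with

$$\mathcal A=\operatorname{diag}(A+H,A+H),\quad \mathcal B=\operatorname{diag}(B,I),\quad \mathcal G=\operatorname{diag}(K+L,M+O),\quad \mathcal C=\begin{pmatrix}I&\gamma I\\0&C\end{pmatrix}.$$

We group the rows and columns of $\mathcal G$ by subsystem. By (14), the transition matrices of $A_c$ and $A_o$ are bounded by $\Lambda\mathrm e^{-\beta(t-s)}$. The coupling block has norm at most $c\gamma$, so

$$\|\Phi(t,s)\|\le c\big(1+\gamma(t-s)\big)\mathrm e^{-\beta(t-s)}\le c\,\mathrm e^{-(\beta-\gamma/2)(t-s)}.$$

Theorem 1 gives (15) once $c\tau\le\gamma/2$. The inequalities (4) are preserved by averaging, so the gains (11) satisfy (4) with $\sigma$ in place of $\alpha$.

(b) The first claim is immediate. Let $\Phi_c$ be the transition matrix of $A_c$, and put

$$P(t)=\int_t^\infty\mathrm e^{2\beta(s-t)}\Phi_c(s,t)^T\Phi_c(s,t)\,ds.$$

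It is bounded above because $\beta<\beta_0$, and uniformly positive definite because $A_c$ is bounded. The first expression in (14) equals $-I$. Define $\hat P$ from $A_o$ in the same way. ∎

Thus the relaxation determines exactly both the smallest number of simultaneous links needed for uniform exponential stability and the supremum of the rates available with $q$ links. For block-diagonal certificates, the change of variables used in [1] gives convex conditions.

**Theorem 3.** *Let Assumption 1 hold. Fix $\beta>0$ and positive measurable weights $\zeta_i(t),\hat\zeta_i(t)$. Consider the following variables:*

- *regular block-diagonal $Z,\hat P$ between $\Lambda^{-1}I$ and $\Lambda I$, where $Z$ jumps only upward and $\hat P$ only downward;*
- *measurable block-diagonal $W,\hat W$, and measurable $Y,\hat Y$ with zero diagonal blocks;*
- *measurable $\alpha(t)\in\mathcal P(q,d)$.*

*Suppose that they satisfy the convex constraints*

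$$\begin{aligned}F+F^T&\preceq\dot Z,&\hat F+\hat F^T&\preceq-\dot{\hat P},\\ Z_i&\succeq\zeta_iI,&\hat P_i&\succeq\hat\zeta_iI,\\ \|W_i\|&\le\kappa_i\lambda_{\min}(Z_i),\quad&\|\hat W_i\|&\le\mu_i\lambda_{\min}(\hat P_i),\\ \|Y_{ij}\|&\le\alpha_{ij}\iota_{ij}\zeta_j,&\|\hat Y_{ij}\|&\le\alpha_{ij}\omega_{ij}\hat\zeta_i,\end{aligned} \tag{16}$$

*where*

$$F=(A+H)Z+B(W+Y)+\beta Z,\qquad \hat F=\hat P(A+H)+(\hat W+\hat Y)C+\beta\hat P.$$

*Then the conclusion of Theorem 2(a) holds.*

*Proof.* Put $K=WZ^{-1}$, $L=YZ^{-1}$, $M=\hat P^{-1}\hat W$, $O=\hat P^{-1}\hat Y$ and $P=Z^{-1}$. The last three lines of (16) give (4). Since $\dot P=-P\dot ZP$, congruence by $P$ turns the first inequality of (16) into the first inequality of (14). The second inequality of (16) is the second of (14). ∎

For bounded plants this contains [1, Theorem 3]. Hold a solution of that theorem constant on its intervals. Its proof gives $F+F^T\preceq0$ and $\hat F+\hat F^T\preceq0$ throughout each interval, with $\beta$ the smallest of its rates. Then (16) holds with $\zeta_i=\lambda_{\min}(Z_i)$, $\hat\zeta_i=\lambda_{\min}(\hat P_i)$ and $\alpha$ the indicator of the links used, for suitable $\Lambda$ and $d$. Each $\alpha_{ij}$ can then be lowered until the last line of (16) is tight.

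**Corollary 1.** *Under the hypotheses of Theorem 2(a), the dependence $\tau\asymp\gamma$ is optimal. For every $0<\tau\le1$ there is a scalar time-varying plant, with $\Lambda=2$ and a certificate of rate $1$, on which no switching design of dwell time $\tau$ decays at a rate above $1-\tau/(2\pi^2)$.*

*Proof.* Put $b=\tau/(2\pi)$, $B=b\sin(t/b)$, $A=2b/\pi-1$ and $C=\kappa_1=\mu_1=1$. The gains $K=-\operatorname{sign}B$ and $M=-2b/\pi$ have the certificate

$$P=\exp\Big(2\int_0^t(|B|-2b/\pi)\,ds\Big),\qquad\hat P=1.$$

Here $|\log P|\le4b^2<\log2$. The integral of $B$ over any interval has modulus at most $2b^2$. So any switching design with dwell time $\tau$ satisfies $|\int_0^tBK|\le2b^2(t/\tau+1)$. With $e=0$, its rate is at most $1-2b/\pi+2b^2/\tau=1-\tau/(2\pi^2)$. ∎

In the worst case, therefore, rounding the links costs no more in order than holding the gains constant already does.

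The observer (2) still needs $\hat x_j$ from every neighbor in the plant network. To schedule these messages too, replace $H_{ij}$ in (2) by a piecewise constant gain $\hat H_{ij}$ that has norm at most $\Lambda$ and vanishes on inactive links.

**Corollary 2.** *In Theorem 2(a), suppose also that $\|H_{ij}(t)\|\le\Lambda\alpha_{ij}(t)$. Then the conclusion holds for the modified observer, with $c=c(\Lambda,d,\gamma)$. All communication passes through the at most $q$ active links.*

*Proof.* The error equation gains the term $(\hat H-H)(x+e)$. In the proof of Theorem 2(a), place $\hat H/\gamma$ in the lower left block of $\mathcal G$, and subtract $(H/\gamma,\ H)$ from the second block row of $\mathcal A$. For $\hat H=H$ the relaxed system is unchanged, and Theorem 1 applies. ∎

## IV. Sparse Control Network Design

By Theorem 3, the mixed-binary program of [1] can be replaced by the convex program

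$$\text{minimize}\quad\sup_t\sum_{i\ne j}\alpha_{ij}(t)$$

subject to the other constraints of that theorem. A feasible point of value $v$ yields a design with $\lceil v\rceil$ links. For a time-invariant plant with constant variables, this is one finite semidefinite program.

The proof of Theorem 1 does not give an efficient algorithm, and it looks ahead over a time of order $1/\tau$. The following greedy procedure uses only the current interval. It applies the method of conditional expectations to random sampling of the kind used in [8].

1. Set $\Sigma_0=\hat\Sigma_0=I$.
2. At step $k$, write $\bar\alpha_k$ as a convex combination of at most $N^2$ vertices of $\mathcal P(q,d)$. This is a flow polytope with integer capacities, so its vertices are binary and the decomposition takes polynomial time.
3. For each of these vertices, form the gains (11) and the transition matrices $\Psi,\hat\Psi$ of $A_c,A_o$ over the interval. Put $\Sigma=\mathrm e^{2(\beta-\gamma)\tau}\Psi\Sigma_k\Psi^T+I$, and define $\hat\Sigma$ likewise.
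4. Keep a vertex that minimizes $\operatorname{tr}(P(t_{k+1})\Sigma+\hat P(t_{k+1})\hat\Sigma)$. Call its matrices $\Sigma_{k+1},\hat\Sigma_{k+1}$ and return to step 2.

**Proposition 2.** *Under the hypotheses of Theorem 2(a), with $\tau\le\gamma/c$, this procedure gives a switching design with $q$ links, at most $d$ entering and at most $d$ leaving each subsystem. The transition matrices of $A_c$ and $A_o$ are bounded by*

$$c\sqrt{n/(\gamma\tau)}\;\mathrm e^{-(\beta-\gamma)(t-s)}.$$

*Hence (3) decays at every rate below $\beta-\gamma$.*

*Proof.* Let $\Phi_k$ be the relaxed transition matrix of $A_c$ over the interval. Every vertex gives gains of norm at most $c$, so

$$\Psi=\Phi_k+\tau B(t_k)\Delta+O(\tau^2),$$

where $\|\Delta\|\le c$ and $\Delta$ averages to zero over the decomposition. By (14), the average of $\mathrm e^{2(\beta-\gamma)\tau}\Psi^TP(t_{k+1})\Psi$ is at most

$$(\mathrm e^{-2\gamma\tau}+c\tau^2)P(t_k)\preceq(1-\gamma\tau)P(t_k).$$

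The same holds for the observer. Thus $v_k=\operatorname{tr}(P(t_k)\Sigma_k+\hat P(t_k)\hat\Sigma_k)$ satisfies $v_{k+1}\le(1-\gamma\tau)v_k+2\Lambda n$, and so $v_k\le2\Lambda n/(\gamma\tau)$.

The switched transition matrix $\Psi_{kl}$ from $t_l$ to $t_k$ satisfies $\mathrm e^{2(\beta-\gamma)(t_k-t_l)}\Psi_{kl}\Psi_{kl}^T\preceq\Sigma_k$, and similarly for the observer. This gives the bound. Variation of constants in (3) gives the last claim. ∎

## V. Examples

*1) Number of links.* Take $N\ge2$ scalar subsystems with $A_i=1-\beta$, $B_i=C_i=1$ and $H_{ij}=\eta$, where $0<\beta<1$ and $0<\eta\le1/N$. Let $\kappa_i=\iota_{ij}=\omega_{ij}=1$ and $\mu_i=2$. Then (16) holds with unit weights, $\Lambda=2$, $d=1$ and

$$Z=\hat P=I,\quad W_i=-1,\quad Y_{ij}=-\eta,\quad \hat W_i=-2,\quad \hat Y=0,\quad \alpha_{ij}=\eta.$$

So $\lceil\eta N(N-1)\rceil$ links suffice, even when all messages are counted as in Corollary 2.

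Now consider any solution of [1, Theorem 3] at one of its update times. Suppose that $m$ subsystems have no link among them. Their principal submatrix of $A_c$ inherits a diagonal Lyapunov matrix, so it is Hurwitz. It is symmetric, with diagonal entries at least $-\beta$ and all other entries $\eta$. Therefore $(m-1)\eta<\beta$.

For $\eta=\beta=N^{-2}$, every two subsystems must share a link. The conditions of [1] then need at least $N(N-1)/2$ links, while Theorem 3 needs one. In this regime the margin, and with it the guaranteed dwell time, is of order $N^{-2}$.

For $\eta=1/N$ and fixed $\beta$, Turán's theorem shows that the conditions of [1] need at least

$$\frac N2\Big(\frac N{1+\beta N}-1\Big)\sim\frac{1-\beta}{2\beta}\,N$$

links. Theorem 3 needs $N-1$, with a dwell time and a transient bound independent of $N$.

*2) Unstable frozen plants.* Take $N=1$, $A=2\sin t$ and $B=C=\kappa_1=\mu_1=1$. The conditions of [1] force $A+K<0$ at all times, which is impossible. In contrast, (16) holds with $\beta=1$, $Z=\mathrm e^{-4\cos t}$, $\hat P=Z^{-1}$, $W=-Z$, $\hat W=-\hat P$ and weights $\mathrm e^{-4}$.

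## VI. Concluding Remarks

For bounded plants with Lipschitz input and output matrices, switching realizes a relaxed observer-controller network within its link budget and gain bounds. The loss of decay rate is linear in the dwell time. All constants in (15) depend only on the data bound $\Lambda$ and the load bound $d$.

The saving in links requires switching even when the plant is time-invariant. The convex conditions (16) are only sufficient, while the exact conditions (14) are bilinear. The lower bound of Corollary 1 uses a time-varying plant, and we do not know the optimal size-independent loss for time-invariant ones. It also remains open whether the logarithmic factor in (15) can be removed, and whether a schedule satisfying (15) can be computed in polynomial time.
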